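\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{applemma}{Lemma}
\renewcommand{\theapplemma}{A.\arabic{applemma}}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\A}{\mathtt{A}}
\newcommand{\B}{\mathtt{B}}
\newcommand{\X}{\mathtt{X}}
\newcommand{\Y}{\bar{\mathtt{X}}}
\newcommand{\G}{\mathcal{G}}

\title{Equilibration Time of Coordinating Imitation and\\ Best-Response Dynamics on Sparse Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a two-strategy network coordination game, an \emph{imitator} adopts the strategy of its highest-earning neighbor, and a \emph{best-responder} adopts the strategy that pays most against its neighbors. Under asynchronous updates, any mixture of the two is known to equilibrate on a \emph{sparse tree}, where the branching agents are at distance at least three from each other. The known proof counts ``sections'' of equal strategies and does not say how long equilibration takes. We determine the order of the largest possible number of strategy switches among $n$ agents, taken over all payoffs, initial states and activation sequences. It is $\Theta(n^2)$ on linear graphs and rings, $\Theta(n^4)$ on starlikes, and $\Theta(n^{b+3})$ on sparse trees with a fixed number $b\geq1$ of branching agents. On sparse trees of maximum degree four it is $\Theta(n^2)$, whereas with maximum degree five it is $2^{\Theta(n)}$. Hence the equilibration theorem for sparse trees has no polynomial-time version, and a strictly decreasing potential function may need exponentially many values.
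\end{abstract}

\emph{Keywords.} Decision making, best-response, imitation, coordination game, convergence time, lower bound.

\section{Introduction}
Evolutionary games on networks describe populations whose members keep revising a decision, such as which technology to use, in light of what their neighbors do. Two revision rules are standard. Under \emph{best response}, an agent picks the strategy that is currently best for itself. Under \emph{imitation}, it copies its most successful neighbor. A convergence theorem says that such revisions come to an end. How much this tells us about a population depends on how many revisions can come first.

For best-responders in coordination games, the answer is known. They equilibrate on every network \cite{rrc16}, and the energy function of threshold networks \cite{goles} limits the number of switches to a constant times the number of edges. Coordinating imitators who also take their own earnings into account equilibrate as well \cite{rrc22}, and mixtures of the two do so almost surely under random activation \cite{smr}. For mixtures under arbitrary persistent activation, Hasheminejad and Ramazi \cite{hr} proved equilibration on linear graphs, rings, starlikes and sparse trees. Their potential function is the number of \emph{sections}, that is, of maximal groups of consecutive agents with the same strategy. There are at most $n$ sections, so one might expect fast equilibration. Local search suggests the same: when a sum of unary and pairwise functions of Boolean variables on a tree is maximized, every improving sequence has length $O(n^2)$, whatever the weights \cite[Theorem 6.1]{kcj}. That result does not cover imitators, who react to the earnings of others. Can the sparse-tree theorem be strengthened to a polynomial bound?

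We show that it cannot, and we find how far it can be strengthened in terms of the number of branching agents and of the maximum degree. The lower bounds come from a starlike \emph{multiplier}, which turns each back-and-forth switch of one agent into several such switches of another. For the upper bounds, we count the net number of section borders that cross each edge. The two sides match up to a constant factor for every fixed number of branching agents. They also locate a jump from quadratic to exponential time between degrees four and five. A similar jump is known for weighted local max-cut, between degrees three \cite{poljak} and four \cite{mt}, but there the long sequences need graphs with cycles. Our proofs are self-contained.

\section{Model}
We use the model of \cite{hr}. Each of $n\geq2$ agents in a connected undirected network $\G$ plays $\A$ or $\B$. The strategy other than $\X$ is written $\Y$, and $d_p$ is the degree of agent $p$. Against each neighbor, agent $p$ earns $R_p$, $S_p$, $T_p$ or $P_p$ when it and the neighbor play $(\A,\A)$, $(\A,\B)$, $(\B,\A)$ or $(\B,\B)$, respectively, where
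\begin{equation}\label{eq:coord}
 \min\{R_p,P_p\}>\max\{S_p,T_p\}.
\end{equation}
Its \emph{utility} $u_p$ is the sum of these payoffs. Two neighbors \emph{agree} if they play the same strategy. For a fixed strategy of $p$, the utility $u_p$ strictly increases with the number of agreeing neighbors.

One agent is active at each time. An active \emph{best-responder} switches if doing so strictly raises its utility. An active \emph{imitator} switches if some disagreeing neighbor earns strictly more than every agreeing neighbor. Under either rule, an agent who agrees with all of its neighbors does not switch.

\begin{remark}
As in \cite{hr}, an imitator compares its neighbors only. Other works, such as \cite{smr}, include the imitator itself in the comparison. Our results concern the rule of \cite{hr}.
\end{remark}

Activations that change nothing can delay any process indefinitely, so we count switches.

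\begin{definition}[Equilibration time]
A \emph{run} is a finite sequence of switches that the dynamics produce from some initial state under some activation sequence. The \emph{equilibration time} $\tau(\G)$ is the supremum of the lengths of runs on $\G$, over all payoffs satisfying \eqref{eq:coord} and all assignments of the two update rules.
\end{definition}

An activation sequence is \emph{persistent} if it activates every agent infinitely often. Every run is the start of a trajectory under a persistent sequence. If $\tau(\G)$ is finite, then every persistent sequence leads to an equilibrium after at most $\tau(\G)$ switches.

\section{Equilibration-time results}
An agent is \emph{branching} if its degree is at least three. A tree is \emph{sparse} if any two branching agents are at distance at least three, and is a \emph{starlike} if it has at most one branching agent. The following theorem is our main result.

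\begin{theorem}[Sparse tree]\label{th:main}
Consider the sparse trees with at most $n$ agents.
\begin{enumerate}
\item[(i)] For every fixed $b\geq1$, the largest equilibration time among those with at most $b$ branching agents is $\Theta(n^{b+3})$.
\item[(ii)] The largest equilibration time among those with all degrees at most four is $\Theta(n^2)$.
\item[(iii)] For $n\geq11$, one of those with all degrees at most five has equilibration time at least $2^{\lfloor (n+5)/8\rfloor}$. Whatever the degrees, the equilibration time is less than $2^n$.
\end{enumerate}
All of the lower bounds are attained by populations of imitators.
\end{theorem}

The upper bounds contain the equilibration theorem \cite[Theorem 3.1]{hr}. The lower bound in (iii) has the following immediate consequence.

\begin{corollary}
There are populations on sparse trees of maximum degree five for which every function of the state that strictly decreases at each switch takes $2^{\Omega(n)}$ distinct values.
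\end{corollary}

In particular, no such function is a lexicographic combination of a fixed number of polynomially bounded counts, such as numbers of sections or sums of border positions.

We treat linear graphs and rings first, then starlikes, and then sparse trees. Four auxiliary lemmas are proved in the Appendix.

\subsection{Linear graphs}
We begin with a way of counting borders that applies to any network. Fix a run, and let $N_p$ be the number of switches of agent $p$. A switch of $p$ \emph{joins} a neighbor $q$ if the two agree afterwards, and \emph{leaves} $q$ otherwise. Every switch joins at least one neighbor.

\begin{definition}[Intake]
The \emph{intake} $g(p,q)$ of agent $p$ from its neighbor $q$ is the number of switches of $p$ that join $q$ minus the number that leave $q$.
\end{definition}

Joining and leaving alternate on each edge, so
\begin{equation}\label{eq:edge}
 |g(p,q)+g(q,p)|\leq1 .
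\end{equation}
A switch of an agent of degree two is a \emph{merge} if it joins both neighbors, and a \emph{move} otherwise. Let $\mu_p$ be the number of merges of $p$, with $\mu_p=0$ for a leaf. If $p$ has exactly two neighbors $q$ and $r$, then $g(p,q)+g(p,r)=2\mu_p$. If $p$ is a leaf with neighbor $q$, then $g(p,q)=N_p$. Hence, by \eqref{eq:edge},
\begin{equation}\label{eq:line}
 g(q,p)+2\mu_p\leq
 \begin{cases}1+g(p,r)&\text{if } d_p=2,\\ 1&\text{if } d_p=1.\end{cases}
\end{equation}
This is a local form of the fact that a linear graph gains no sections \cite[Lemma 3.2]{hr}.

In a tree, deleting the edge $\{q,p\}$ leaves two components. Let $n(q,p)$ be the number of agents in the component of $p$, and let $\beta(q,p)$ be the number of them that are branching in $\G$. Repeated use of \eqref{eq:line} gives
\begin{equation}\label{eq:branch}
 g(q,p)\leq n(q,p)\qquad\text{if }\beta(q,p)=0 .
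\end{equation}

The intake is almost determined by what happens while $q$ plays one given strategy. Let $\alpha_\X(p,q)$ and $\lambda_\X(p,q)$ count the switches of $p$ that respectively join and leave $q$ while $q$ plays $\X$.

\begin{lemma}
For any neighbors $p,q$ and any strategy $\X$,
\begin{align}
 \alpha_\X(p,q)&\leq\lambda_\X(p,q)+\tfrac12\big(g(p,q)+1\big),\label{eq:alpha}\\
 g(q,p)&\leq2+2\lambda_\X(p,q).\label{eq:lambda}
\end{align}
\end{lemma}
\begin{proof}
Agent $p$ switches $\alpha_\X+\lambda_{\Y}$ times to $\X$ and $\alpha_{\Y}+\lambda_\X$ times to $\Y$. These numbers differ by at most one, and hence so do $\alpha_\X-\lambda_\X$ and $\alpha_{\Y}-\lambda_{\Y}$. The last two add up to $g(p,q)$, so $|g(p,q)-2(\alpha_\X-\lambda_\X)|\leq1$. This gives \eqref{eq:alpha} and, together with \eqref{eq:edge}, also \eqref{eq:lambda}.
\end{proof}

All of our upper bounds use Lemma \ref{lem:count}. It states that if $M\geq1$ bounds every intake and the number of switches of every branching agent, then the run has length $O(M\sum_pd_p^2)$. All of our lower bounds use \emph{shifts}: adding one constant to the four payoffs of an agent preserves \eqref{eq:coord} and changes its utility by a constant of our choice.

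\begin{proposition}[Linear graph]\label{prop:line}
The linear graph with $n$ agents has equilibration time $\Theta(n^2)$.
\end{proposition}
\begin{proof}
The upper bound follows from \eqref{eq:branch} and Lemma \ref{lem:count}. For the lower bound, let the agents $z_1,\ldots,z_n$ be imitators with alternating strategies, where $z_n$ plays $\A$. Shift the utilities so that each agent always earns more than the next. Then $z_l$ copies $z_{l-1}$ whenever it is active, for $l\geq2$. Activating $z_n,z_{n-1},\ldots,z_2$ advances the pattern by one position. Repeating this makes $z_l$ switch $l-1$ times, which gives $n(n-1)/2$ switches in total.
\end{proof}

\subsection{Extension to rings}
On a ring, it is enough to find one place that borders cannot keep passing.

\begin{proposition}[Ring]
The ring with $n$ agents has equilibration time $\Theta(n^2)$.
\end{proposition}
\begin{proof}
For the lower bound, add the edge $\{z_n,z_1\}$ to the previous construction and never activate $z_n$.

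For the upper bound, label the agents modulo $n$, and suppose that $\lambda_\X(p,p+1)>0$ for all $p$ and $\X$. Then every agent $p$ switches to each $\X$ at some state where $p-1$ plays $\X$ and $p+1$ plays $\Y$. A best-responder cannot do this for both strategies, because it has one $\A$-playing neighbor in both cases. So all agents are imitators, and Lemma \ref{lem:leader}(a) gives $m_{p-1}(\X)>m_{p+1}(\Y)$ for all $p$ and $\X$. Here $m_j(\X)$ is the utility of $j$ when it plays $\X$ and exactly one neighbor agrees with it. Summing these inequalities gives a contradiction.

Thus $g(p+1,p)\leq2$ for some $p$, by \eqref{eq:lambda}. Then \eqref{eq:line} gives $g(q+1,q)\leq n+1$ for every $q$. The same holds in the other direction, and Lemma \ref{lem:count} applies.
\end{proof}

\subsection{Starlikes}
The idea of the lower bound is that a branching agent earns little just after it switches, and much more once its leaves have followed it. A neighbor can therefore leave it at the first moment and be won back at the second. This lets the same neighbor trigger the branching agent many times without using up any sections of its own branch.

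An \emph{anchor of level $h$} is a leaf with $S=T=h+\frac13$ and $R=P=h+\frac23$ that is not activated during the run. A \emph{pulse} of an agent is a switch from $\A$ to $\B$ followed by a switch back.

\begin{definition}[Multiplier]
For $K\geq1$, a \emph{$K$-multiplier} consists of $5K+3$ imitators. The \emph{center} $v$ is adjacent to an \emph{input} $i$, an \emph{output} $o$, $K$ leaves called \emph{supporters}, and $2K$ \emph{registers} $r_1,\ldots,r_{2K}$. Let $\X_l=\B$ for odd $l$ and $\X_l=\A$ for even $l$. Register $r_l$ has one more neighbor, an anchor of level $K+1$ that plays $\X_l$. The register is \emph{armed} when it plays $\X_l$.

Agents other than anchors earn $0$ from a disagreeing neighbor and $1$ from an agreeing one, with two exceptions. Register $r_l$ earns $3^{l+1}$ for agreeing on $\X_l$. The input earns $3$ for agreeing on $\A$ and $3^{2K+2}$ for agreeing on $\B$. The multiplier is \emph{at rest} when all of its agents other than anchors play $\A$.
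\end{definition}

The input is attached to one outside agent, the \emph{predecessor}, who always earns more than $v$. The output is either a leaf or is attached to one outside agent, the \emph{successor}, who always earns less than $v$. So the input copies the predecessor and the output copies $v$. Shifting all utilities in the multiplier by the same constant changes no comparison inside it, and we quote them without this shift.

\begin{lemma}\label{lem:mult}
Suppose that a $K$-multiplier is at rest and its predecessor makes a pulse. After each of the two switches of the pulse, the agents of the multiplier can be activated so that, in total, the output makes $K+1$ pulses and the multiplier returns to rest. This holds whatever the successor does in between.
\end{lemma}
\begin{proof}
We activate $v$ only when the input agrees with the predecessor. The input then earns between $3$ and $6$ if it plays $\A$, and at least $3^{2K+2}$ if it plays $\B$. An armed register $r_l$ earns between $3^{l+1}$ and $2\cdot3^{l+1}$. Every other neighbor of $v$ earns at most $2$. So $v$ chooses $\B$ if the input plays $\B$. Otherwise it copies the armed register of largest index, and chooses $\A$ if none is armed.

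The utility of $v$ is the number $c$ of neighbors that agree with it. So a register copies its anchor if $c\leq K+1$, and copies $v$ if $c\geq K+2$. An \emph{echo} activates the supporters and the output, who all adopt the strategy of $v$.

\emph{After the predecessor switches to $\B$.} Let the input and then $v$ switch to $\B$, and perform an echo. Now $c\geq K+2$, so the even registers can join $v$ one by one. After this, no register is armed.

\emph{After the predecessor switches to $\A$.} Let the input and then $v$ switch to $\A$. For $l=1,\ldots,2K$ in turn, arm $r_l$, perform an echo, and let $v$ switch to $\X_l$.

We check that $r_l$ can be armed. At that moment $v$ has just switched to $\Y_l$, so the supporters and the output disagree with it. Exactly $r_1,\ldots,r_{l-1}$ are armed. If $l$ is odd, then $v$ agrees with the input, with $(l-1)/2$ even registers and with $K-(l-1)/2$ odd registers. If $l$ is even, then $v$ agrees with $l/2$ odd registers and with $K+1-l/2$ even registers. In both cases $c=K+1$, so $r_l$ copies its anchor.

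After the last step, $v$ plays $\A$. Perform one more echo, which makes $c\geq K+2$, and let the odd registers join $v$. The multiplier is at rest, and the output has switched in each of the $2K+2$ echoes.
\end{proof}

\begin{example}[Doubling with degree five]
For $K=1$, the center has degree five. The strategies of $(i,v,r_1,r_2,o)$ pass through
\[
\mathtt{AAAAA},\ \mathtt{BBAAB},\ \mathtt{BBABB},\ \mathtt{AAABB},\ \mathtt{AABBA},\ \mathtt{ABBBA},\ \mathtt{ABBAB},\ \mathtt{AABAA},\ \mathtt{AAAAA}.
\]
The input makes one pulse and the output makes two.
\end{example}

The neighbors of the center can also make quadratically many switches between two switches of the center.

\begin{lemma}\label{lem:final}
There is an \emph{enlarged} $K$-multiplier, with $13K+5$ imitators and the center as its only branching agent, that makes at least $2K^3$ switches per pulse of its predecessor and then returns to rest.
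\end{lemma}
\begin{proof}
Use $3K+2$ supporters, and give the anchors of the registers level $3K+1$. Attach to $v$ new agents $f_1,\ldots,f_K$ and $2K$ \emph{ballast} agents. Each of these earns $1$ per agreeing neighbor and $0$ otherwise, so $v$ chooses as before. Each has its own anchor, which plays $\B$. The level of the anchor is $3K+l$ for $f_l$ and $4K+2$ for a ballast agent. At rest, and at all times outside the routine below, the $f_l$ play $\B$ and the ballast agents play $\A$.

The schedule of Lemma \ref{lem:mult} remains valid. Registers are now armed at $c=3K+1$ or $c=2K+1$, and they join $v$ at $c\geq3K+4$.

Just after an odd register is armed, $v$ plays $\A$, all supporters play $\B$, and $c=3K$. At this point, repeat the following steps $K$ times.
\begin{enumerate}
\item Two more supporters join $v$, so $c=3K+2$.
\item Agents $f_1,\ldots,f_K$ join $v$ in this order, $f_l$ doing so at $c=3K+l+1$.
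\item Two more ballast agents leave $v$, at $c=4K+2$ and $c=4K+1$.
\item Agents $f_K,\ldots,f_1$ leave $v$ in this order, $f_l$ doing so at $c=3K+l$.
\end{enumerate}
The levels of the anchors permit each of these switches, and every repetition ends with $c=3K$. In the scheduled echo that follows, the remaining $K+2$ supporters and the output join $v$. Then $c=4K+3$, so all ballast agents can return to $\A$.

In this routine the agents $f_l$ switch $2K^2$ times, and the routine is performed $K$ times per pulse.
\end{proof}

We turn to the upper bound. Let $v$ be a branching imitator in a sparse tree. Give the $2d_v$ pairs $(j,\X)$, where $j$ is a neighbor of $v$, the \emph{ranks} $1,\ldots,2d_v$ in increasing order of $m_j(\X)$, with ties broken arbitrarily. The pair $(j,\X)$ is \emph{present} when $j$ plays $\X$, and the present pair of highest rank is the \emph{leader}. By Lemma \ref{lem:leader}(a), agent $v$ switches only to the strategy of the leader. This refines the use of the highest-earning imitated neighbor in \cite[Proposition 3]{hr}.

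Let $h_s$ be the rank of the leader at the $s$th switch of $v$. Consecutive ranks differ, because consecutive leaders have different strategies. An index $1<s<N_v$ is a \emph{peak} if $h_s>\max\{h_{s-1},h_{s+1}\}$. Let $\pi_j$ be the number of peaks whose leader is a pair of $j$. Let $(j,\mathtt Z_j)$ be the higher of the two pairs of $j$, let $\rho_j$ be its rank, and put $\Lambda_j=\lambda_{\mathtt Z_j}(v,j)$. The next lemma says that $v$ makes $O(n)$ switches per peak, and that a linear branch can supply only a limited number of peaks.

\begin{lemma}\label{lem:peaks}
For a branching imitator $v$ in a sparse tree and any neighbor $j$,
\begin{enumerate}
\item[(a)] $N_v\leq4n\big(2+\sum_k\pi_k\big)$ and $\Lambda_j\leq4n\big(2+\sum_{k:\rho_k>\rho_j}\pi_k\big)$;
\item[(b)] $\pi_j\leq\Lambda_j+\frac12\big(g(v,j)+1\big)$;
\item[(c)] $\pi_j\leq n(v,j)$ if $\beta(v,j)=0$.
\end{enumerate}
\end{lemma}
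\begin{proof}
(a) Starting from any index, keep stepping to an adjacent index of higher rank. In fewer than $2d_v$ steps this reaches a peak or one of the indices $1$ and $N_v$. Hence, for every $\rho\geq0$, the number of indices of rank above $\rho$ is at most $4d_v(2+\Pi)$, where $\Pi$ is the number of peaks of rank above $\rho$. The first bound is the case $\rho=0$. If $v$ leaves $j$ while $j$ plays $\mathtt Z_j$, then $(j,\mathtt Z_j)$ is present but is not the leader, so the leader has rank above $\rho_j$. This gives the second bound.

(b) Let $s$ be a peak with leader $(j,\X)$. This pair is not present at the switches $s-1$ and $s+1$, so $j$ plays $\Y$ at both. The rank of $(j,\Y)$ is then at most $h_{s-1}<h_s$, so $\X=\mathtt Z_j$. Hence $\pi_j\leq\alpha_{\mathtt Z_j}(v,j)$, and \eqref{eq:alpha} applies.

(c) Assume $\pi_j>0$, put $\X=\mathtt Z_j$, and consider a peak $s$ with leader $(j,\X)$. Agent $j$ plays $\Y,\X,\Y$ at the switches $s-1,s,s+1$ of $v$. So its last switch before the $s$th switch of $v$, and its first switch after it, both leave $v$. Both must join a second neighbor $k$. In between, $k$ therefore switches from $\X$ to $\Y$ while $j$ plays $\X$. That switch must join a further neighbor $k'$, who plays $\Y$. No two peaks are adjacent, so different peaks give different switches of $k$, and $\pi_j\leq\alpha_{\Y}(k,k')$.

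Neither $j$ nor $k'$ is branching. By Lemma \ref{lem:leader}(b), the move of $k$ just found implies $\lambda_{\Y}(k,k')=0$. Now \eqref{eq:alpha} and \eqref{eq:branch} give $\pi_j\leq\frac12(n(k,k')+1)\leq n(v,j)$.
\end{proof}

\begin{proposition}[Starlike]
The largest equilibration time of a starlike with at most $n$ agents is $\Theta(n^4)$.
\end{proposition}
\begin{proof}
Take the linear graph of Proposition \ref{prop:line} with $2K+1$ agents, and call it the \emph{source}. Its last agent makes $K$ pulses. Make this agent the predecessor of an enlarged $K$-multiplier whose utilities are shifted below those of the source. The result is a starlike with $15K+6$ agents and a run of length at least $2K^4$.

Conversely, by Proposition \ref{prop:line} we may assume that there is a branching agent $v$. If it is an imitator, then $N_v\leq4n(n+2)$ by Lemma \ref{lem:peaks}(a) and (c). If it is a best-responder, then $N_v\leq2n$ by Lemma \ref{lem:br} and \eqref{eq:branch}. By \eqref{eq:edge}, $g(q,v)\leq1+N_v$ for each neighbor $q$, so by \eqref{eq:line} every intake is $O(n^2)$. Since $\sum_pd_p^2\leq2n^2$, Lemma \ref{lem:count} gives the bound $O(n^4)$.
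\end{proof}

\subsection{Sparse trees}
Multipliers can be connected in series, and this gives the remaining lower bounds. We first show that no multiplication is possible with degree four. The delicate case is an agent that decides like the center of a $1$-multiplier but has no room for a supporter.

\begin{lemma}\label{lem:four}
In a sparse tree with all degrees at most four, $g(q,v)\leq8\,n(q,v)$ for all neighbors $q$ and $v$.
\end{lemma}
\begin{proof}
We use induction on $n(q,v)$. If $v$ is not branching, the claim follows from \eqref{eq:line}. If $v$ is a best-responder, it follows from Lemma \ref{lem:br}. So let $v$ be a branching imitator. For each neighbor $j\neq q$, put $w_j=\frac12(g(v,j)+1)$ and $\sigma_j=4\,n(v,j)$. Since $j$ is not branching, \eqref{eq:line} and the induction hypothesis give
\begin{equation}\label{eq:supply}
 w_j+\mu_j\leq\sigma_j .
\end{equation}
In view of \eqref{eq:lambda}, it suffices to find a strategy $\X$ with
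\begin{equation}\label{eq:goal}
 \lambda_\X(v,q)\leq3+\sum_{j\neq q}\sigma_j .
\end{equation}

Regard $\B$ as true, and let $y_j$ be the strategy of neighbor $j$. The strategy of the leader is a nonconstant Boolean function $\varphi(y)$, and $v$ switches only to $\varphi(y)$. To compute $\varphi$, read the pairs from the highest rank down. A pair $(j,\B)$ contributes $y_j\vee(\cdots)$ and a pair $(j,\A)$ contributes $y_j\wedge(\cdots)$. The first pair whose agent has already appeared is certainly present if it is reached, so it contributes a constant. After this constant is simplified away, $\varphi$ is a nested formula in distinct variables. Exchanging $\A$ and $\B$ if necessary, we may write
\[
 \varphi=\Big(\bigvee_{j\in I}y_j\Big)\vee\psi ,\qquad I\neq\emptyset,
\]
where $\psi$ is either false, or is a nested formula in at least two other variables whose outermost operation is $\wedge$.

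For $j\in I$ we have $\lambda_\B(v,j)=0$. This proves \eqref{eq:goal} if $q\in I$, so assume $q\notin I$. Call a switch of $v$ to $\B$ \emph{driven} if some member of $I$ plays $\B$ at that time. By \eqref{eq:alpha} and \eqref{eq:supply}, the number $D$ of driven switches is at most $\sum_{j\in I}\sigma_j$. There are at most three neighbors other than $q$. After labeling them suitably by $1,2,3$, one of the following cases holds.

\emph{Case 1: $\psi$ is false whenever $q$ plays $\A$.} Every switch to $\B$ while $q$ plays $\A$ is driven, so $\lambda_\A(v,q)\leq D$.

\emph{Case 2: $\varphi=y_1\vee(y_2\wedge(y_3\vee y_q))$.} If $v$ switches to $\A$ while $q$ plays $\B$, then agent $2$ plays $\A$. If $v$ switches to $\B$ while agent $2$ plays $\A$, then the switch is driven. Hence
\[
 \lambda_\B(v,q)\leq\alpha_\A(v,2)\leq\lambda_\A(v,2)+w_2\leq D+\sigma_2\leq\sigma_1+\sigma_2 .
\]

\emph{Case 3: $\varphi=y_1\vee(y_2\wedge y_3)$.} Let $E$ be the number of switches of $v$ to $\B$ that are not driven. A \emph{phase} lasts from a switch of $v$ to $\B$ until the next switch of $v$. Call the state \emph{locked} when agents $2$ and $3$ both play $\B$. At least $E-1$ phases begin locked, and every phase ends unlocked.

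Take the thresholds of Lemma \ref{lem:threshold}, and let $J$ be the set of $j\in\{2,3\}$ with $\theta_j(\B)\geq3$. An agent who unlocks the state during a phase leaves $v$ while at least two neighbors agree with $v$, so it belongs to $J$. If a member of $J$ joins $v$ during a phase other than by a merge, then at least three neighbors already agree with $v$. Since $d_v=4$, these are all the other neighbors, so this switch locks the state.

Thus, in each phase, the members of $J$ leave $v$ at least as often as they join it without merging, and at least once more if the phase begins locked. Let $L_j$ be the number of times $j$ leaves $v$ during phases minus the number of times it joins $v$ during phases. We have shown that
\[
 E-1\leq\sum_{j\in J}(L_j+\mu_j).
\]
Now $L_j$ equals the number of phases that begin with $j$ playing $\B$ minus the number that end with $j$ playing $\B$. The first number is at most $\alpha_\B(v,j)$, and the second is at least $\lambda_\B(v,j)-1$. So $L_j\leq w_j+1$ by \eqref{eq:alpha}, and $E\leq\sigma_2+\sigma_3+3$ by \eqref{eq:supply}. Since $\lambda_\A(v,q)\leq D+E$, we obtain \eqref{eq:goal}.
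\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
\emph{Lower bounds.} Follow a source by a series of multipliers, where the output of each is the predecessor of the next. Consecutive centers are at distance three, so the tree is sparse. Shift the utilities so that, at every state, each agent of the source or of a multiplier earns more than all agents of later multipliers. Whenever a predecessor switches, interrupt the current schedule, carry out the response of the next multiplier, and then resume. Lemma \ref{lem:mult} allows these interruptions.

For (i), use a source with $2K+1$ agents, then $b-1$ ordinary $K$-multipliers, and then an enlarged one. There are $O(bK)$ agents and at least $K(K+1)^{b-1}\cdot2K^3\geq2K^{b+3}$ switches. For (ii), use Proposition \ref{prop:line}. For (iii), use a source with three agents, followed by $t=\lfloor(n-3)/8\rfloor$ multipliers with $K=1$. The maximum degree is five, and the last output switches $2^{t+1}$ times.

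\emph{Upper bound in (i).} Implied constants may depend on $b$. We prove by induction on $\beta=\beta(q,v)$ that
\begin{equation}\label{eq:ind}
 g(q,v)=O(n^{\beta+1}).
\end{equation}
The case $\beta=0$ is \eqref{eq:branch}. For $\beta\geq1$, inequality \eqref{eq:line} lets us advance to the first branching agent at an additive cost of at most $n$. So we may assume that $v$ is branching, and then $\beta=1+\sum_{j\neq q}\beta(v,j)$.

If $v$ is a best-responder, Lemma \ref{lem:br} gives \eqref{eq:ind}. Indeed, the neighbors $j\neq q$ with $\beta(v,j)=0$ contribute at most $n$ in total, and there are fewer than $b$ others, each contributing $O(n^\beta)$.

If $v$ is an imitator, list the neighbors $j$ with $\beta(v,j)\geq1$ and $\rho_j>\rho_q$ as $j_1,\ldots,j_t$, in decreasing order of $\rho_j$. Put $\beta_l=\beta(v,j_l)$ and
\[
 \Pi_l=n+2+\pi_{j_1}+\cdots+\pi_{j_l}\qquad(0\leq l\leq t).
\]
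Lemma \ref{lem:peaks}(a) and (c) give $\Lambda_{j_l}\leq4n\Pi_{l-1}$ and $\Lambda_q\leq4n\Pi_t$. By Lemma \ref{lem:peaks}(b) and the induction hypothesis,
\[
 \Pi_l\leq(4n+1)\Pi_{l-1}+O(n^{\beta_l+1}).
\]
Since $t<b$ and every $\beta_l\geq1$, it follows that $\Pi_t=O(n^{1+\beta_1+\cdots+\beta_t})=O(n^\beta)$. Then \eqref{eq:lambda} gives $g(q,v)\leq2+2\Lambda_q=O(n^{\beta+1})$, which proves \eqref{eq:ind}.

The same recursion, taken over all neighbors $j$ with $\beta(v,j)\geq1$, shows that a branching imitator has $O(n^b)$ peaks. So it switches $O(n^{b+1})$ times, by Lemma \ref{lem:peaks}(a). A branching best-responder switches $O(n^b)$ times, by Lemma \ref{lem:br}, \eqref{eq:branch} and \eqref{eq:ind}. Lemma \ref{lem:count} now applies with $M=O(n^{b+1})$ and $\sum_pd_p^2\leq2n^2$.

\emph{Upper bound in (ii).} Every intake is at most $8n$ by Lemma \ref{lem:four}. So a branching best-responder switches $O(n)$ times, by Lemma \ref{lem:br}. For a branching imitator $v$, inequality \eqref{eq:alpha} shows that at most $\lambda_\X(v,j)+5n$ of its switches have the leader $(j,\X)$. Every switch counted by $\lambda_\X(v,j)$ has a leader of higher rank. There are at most eight ranks, so $N_v\leq2^8\cdot5n$. Lemma \ref{lem:count} applies with $M=O(n)$ and $\sum_pd_p^2\leq16n$.

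\emph{Upper bound in (iii).} By (i), every sparse tree has finite equilibration time. A run that repeated a state could be prolonged forever, so every run has length less than $2^n$.
\end{proof}

\section{Conclusion}
Coordinating imitators and best-responders always equilibrate on a sparse tree, but they may first switch exponentially many times, even when no agent has more than five neighbors. With at most four neighbors per agent, the worst case is quadratic, as on a linear graph. With unrestricted degrees, a single branching agent raises the exponent from two to four, and each further branching agent raises it by exactly one. Best-responders alone need only linearly many switches on a tree, so the slowdown is due to imitation.

Our lower bounds use heterogeneous payoffs and a chosen order of activation. We have not determined the equilibration time when all agents share one payoff matrix or when the order is random.

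\section*{Appendix}
Recall that, for a non-branching agent $j$, $m_j(\X)$ is its utility when it plays $\X$ and exactly one neighbor agrees with it. By \eqref{eq:coord}, whenever such an agent plays $\X$,
\begin{equation}\label{eq:m}
 u_j\leq m_j(\X)\ \text{ if some neighbor disagrees},\qquad
 u_j\geq m_j(\X)\ \text{ if some neighbor agrees}.
\end{equation}
Part (b) of the first lemma is essentially \cite[Lemma 4.1]{hr}.

\begin{applemma}\label{lem:leader}
Let $p$ be an agent with no branching neighbor.
\begin{enumerate}
\item[(a)] If $p$ is an imitator and switches to $\X$, then some $\X$-playing neighbor $j$ satisfies $m_j(\X)>m_k(\Y)$ for every $\Y$-playing neighbor $k$.
\item[(b)] If $d_p=2$ and some move of $p$ joins $q$ while $q$ plays $\X$, then $\lambda_\X(p,q)=0$.
\end{enumerate}
\end{applemma}
\begin{proof}
(a) Let $j$ be the imitated neighbor. Before the switch, $j$ disagrees with $p$ and $k$ agrees with $p$. So \eqref{eq:m} gives $m_j(\X)\geq u_j>u_k\geq m_k(\Y)$.

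(b) Let $r$ be the other neighbor. At the given move, $q$ plays $\X$, $r$ plays $\Y$, and $p$ switches to $\X$. At a switch counted by $\lambda_\X(p,q)$, the two neighbors play these same strategies, and $p$ switches to $\Y$. A best-responder cannot do both. For an imitator, part (a) would give both $m_q(\X)>m_r(\Y)$ and $m_r(\Y)>m_q(\X)$.
\end{proof}

\begin{applemma}\label{lem:br}
If $v$ is a best-responder and $q$ is one of its neighbors, then
\[
 N_v\leq d_v+\sum_jg(v,j)\qquad\text{and}\qquad g(q,v)\leq1+d_v+\sum_{j\neq q}g(v,j),
\]
where the sums are over the neighbors of $v$.
\end{applemma}
\begin{proof}
Suppose that $v$ switches to $\A$ when $a$ of its neighbors play $\A$, and switches to $\B$ when $a'$ of them do. The advantage of $\A$ over $\B$ strictly increases with the number of $\A$-playing neighbors, so $a>a'$. The two switches contribute $(2a-d_v)+(d_v-2a')\geq2$ to $\sum_jg(v,j)$. Pair up consecutive switches of $v$. An unpaired switch contributes at least $2-d_v$, so the first inequality holds. The second follows from the first, from $N_v\geq0$, and from \eqref{eq:edge}.
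\end{proof}

\begin{applemma}\label{lem:threshold}
Let $v$ be a branching agent in a sparse tree. For every neighbor $j$ and strategy $\X$, there is an integer $\theta_j(\X)\in[0,d_v+1]$ with the following property. When $v$ plays $\X$ and agrees with exactly $c$ neighbors, agent $j$ can leave $v$ only if $c<\theta_j(\X)$, and can join $v$ other than by a merge only if $c\geq\theta_j(\X)$.
\end{applemma}
\begin{proof}
A leaf never leaves $v$, so for a leaf we take $\theta_j(\X)=0$. Otherwise $j$ has exactly one other neighbor $k$, who is not branching because the tree is sparse. In both kinds of switch, $k$ plays $\Y$. A best-responder can therefore make only one of the two kinds, and we take $0$ or $d_v+1$ accordingly.

Let $j$ be an imitator, and let $U(c)$ be the utility of $v$ when it plays $\X$ and agrees with $c$ neighbors. By \eqref{eq:m}, leaving requires $U(c)<u_k\leq m_k(\Y)$, and joining by a move requires $U(c)>u_k\geq m_k(\Y)$. Since $U$ is increasing, we take the least $c\in\{0,\ldots,d_v\}$ with $U(c)>m_k(\Y)$, or $d_v+1$ if there is none.
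\end{proof}

\begin{applemma}\label{lem:count}
Consider a run on a sparse tree or a ring. Let $M\geq1$ be an upper bound on every intake and on $N_v$ for every branching agent $v$. Then the run has length $O(M\sum_pd_p^2)$, with an absolute implied constant.
\end{applemma}
\begin{proof}
The identities preceding \eqref{eq:line} show that a leaf switches at most $M$ times and that an agent of degree two makes at most $M$ merges. It remains to count moves.

Suppose that $p$ has degree two and no branching neighbor. If some move of $p$ joins $q$ while $q$ plays $\X$, then $\alpha_\X(p,q)\leq M$ by Lemma \ref{lem:leader}(b) and \eqref{eq:alpha}. There are four choices of $(q,\X)$, so $p$ makes at most $4M$ moves.

For the neighbors of a branching agent $v$, we use an energy function of the kind familiar from threshold networks \cite{goles}. If $v$ plays $\X$ and agrees with $c$ neighbors, let
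\[
 \Psi=\sum_{j\text{ agrees with }v}\theta_j(\X)-\frac{c(c+1)}2 .
\]
When $j$ joins $v$, the value of $\Psi$ changes by $\theta_j(\X)-c-1$. When $j$ leaves $v$, it changes by $c-\theta_j(\X)$. By Lemma \ref{lem:threshold}, every switch of a neighbor other than a merge lowers $\Psi$ by at least one, and a merge raises it by at most $d_v$. Since $|\Psi|\leq2d_v^2$, a switch of $v$ raises it by at most $4d_v^2$. No other switch affects $\Psi$. The neighbors of $v$ make at most $d_vM$ merges, so they make at most $4d_v^2(M+1)+d_v^2M$ moves. Summing over all agents completes the proof.
\end{proof}

\end{document}
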